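# Adversarial Attacks as Extra Measurements in Unfolding (Model-based) Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding networks for compressed sensing can be trained and evaluated against the fast gradient sign method (FGSM) and projected gradient descent (PGD). Both attacks are computed from the unknown signal, so they carry information that the $m$ observations lack. We determine how much of it the overcomplete unfolding network ADMM-DAD can extract. For noiseless observations, its best error under a $T$-step attack of level $\varepsilon$ equals, up to $O(\varepsilon^2)$, the value of an adaptive sensing problem with $T$ extra rounds. For Gaussian signals, with or without noise, an arbitrarily weak FGSM attack is worth $m-\frac12+O(1/m)$ additional measurements, and a few PGD steps reveal the whole null-space component. Every decoder that nearly attains the FGSM value has a larger worst-case error than the decoder that outputs zero. Finally, a sparsifier with $N$ rows extracts order $\min\{m,(N\varepsilon)^{2/3}\}$ measurements at any fixed depth, and this order is optimal for one layer.

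## 1 Introduction

Deep unfolding networks (DUNs) [2] turn the iterations of an optimization algorithm into trainable layers. One of their main applications is compressed sensing (CS), where a decoder $h$ estimates $x\in\mathbb R^n$ from $y=Ax+e\in\mathbb R^m$, $m<n$. Kouni [1] studies the DUN ADMM-DAD [3], which learns a sparsifier $W\in\mathbb R^{N\times n}$, under the $l_2$ FGSM attack

$$\delta=\varepsilon\,\frac{Dh(y)^T(h(y)-x)}{\|Dh(y)^T(h(y)-x)\|}.\tag{$\ast$}$$

That work substitutes $(\ast)$ for the worst-case perturbation and studies the resulting generalization error. It also observes that the attacked error falls as $N$ grows.

Up to normalization, $(\ast)$ consists of $m$ new measurements of $x$, taken with a matrix that the decoder itself chooses. It is not evident that the decoder can use them. It sees only the sum $y+\delta$, in which $\delta$ may be tiny and points in the direction that increases the error.

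**Our contributions in the context of related work.** We ask:

$$\textit{How many measurements is an attack worth to an overcomplete DUN?}\tag{$\star$}$$

- We characterize the best attacked error of ADMM-DAD by an adaptive sensing problem, for general signal distributions, every depth and every number of attack steps (Theorem 3). At large depth, tight frames suffice.
- We solve this problem for Gaussian signals under FGSM, and deduce that near-minimizers of the attacked error are never robust.

  > **Theorem** (informal, cf. Theorem 4 and Corollary 5). *Let $x\sim\mathcal N(0,I_n)$ and $n\ge2m$, with small noise and attack levels. The best clean and worst-case errors are both about $n-m$. The best FGSM error is about $n-2m+\frac12$, and any decoder attaining it has worst-case error at least about $n+2m-\frac32$.*

- We find how much overcompleteness this takes (Theorem 6). When $\varepsilon$ is a small fixed fraction of $\|y\|$, constant redundancy $N/n$ nearly doubles the number of measurements.

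## 2 Related work

**Adversarial generalization and DUNs.** Generalization bounds for ADMM-DAD appear in [4] for clean data and in [1] under FGSM. For standard networks, [5] treats the FGSM loss and [6] the worst-case loss. These bounds compare an empirical error with its expectation, whereas we compute the infimum of that expectation. The robustness of learned decoders is examined experimentally in [7], and that of null-space networks [8] is analyzed in [9].

**Label leaking.** Kurakin, Goodfellow and Bengio [12] discovered that classifiers trained against FGSM [10] can be more accurate on attacked inputs than on clean ones, because the attack depends on the label. Tramèr et al. [13] described degenerate minima of one-step training, and Wong et al. [14] reported catastrophic overfitting. Closest to us, He et al. [15] show experimentally that a classifier can write the label into its gradient and read it back. They also observe overfitting under PGD [11]. The idea that attacks leak is due to these works. To our knowledge, neither the size of the leak nor its cost in network size has been determined.

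**Table 1.** Comparison with the closest work.

| Work | Object | Conclusion |
|---|---|---|
| [1], [5] | FGSM loss | Bounds on the train–test gap |
| [12]–[15] | Classifiers | Leaking or degenerate minima observed |
| Ours | CS decoders | Optimal value under FGSM and PGD; sharp one-layer law $(N\varepsilon)^{2/3}$ |

**Tools.** Moving a host signal onto a lattice in order to embed a message is quantization index modulation [17], a form of Costa's dirty paper coding [16]. Prescribing a gradient while barely changing a function is the idea of Alberti's theorem [18]. Approximating derivatives by ridge functions is classical [19]. Lemma B.2 applies deletion and restriction [20] to a Gaussian analogue of the Wills functional [21].

## 3 Background and problem formulation

**Notation.** Norms are Euclidean or spectral. We write $\operatorname{dir}(q)=q/\|q\|$, with $\operatorname{dir}(0)=0$. The map $\operatorname{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$, $\operatorname{clip}=\operatorname{clip}_1$, and $\mathcal S_\tau=\mathrm{id}-\operatorname{clip}_\tau$ is soft thresholding. Let $d=n-m$, and let the columns of $V\in\mathbb R^{n\times d}$ be an orthonormal basis of $\ker A$. The unobserved part of the signal is $w=V^Tx$, so that $x=A^+Ax+Vw$.

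**An ADMM-based DUN for CS.** Fix $\rho>0$ and put $\tau=\lambda/\rho$ for $\lambda>0$. Starting from $z^0=v^0=0$, ADMM-DAD iterates

$$\begin{aligned}x^{k+1}&=(A^TA+\rho W^TW)^{-1}\big(A^Ty+\rho W^T(z^k-v^k)\big),\\ z^{k+1}&=\mathcal S_\tau(Wx^{k+1}+v^k),\qquad v^{k+1}=Wx^{k+1}+v^k-z^{k+1}.\end{aligned}$$

The $L$-layer decoder of [1] is $h_W^L(y)=x^{L+1}$.

**Definition 1 (Parameter class [1]).** For fixed $\beta>0$, $\mathcal F_\beta$ consists of the matrices $W\in\mathbb R^{N\times n}$ such that $W^TW$ is invertible and $\|W^TW\|\le\beta$.

**Attacks and errors.** Fix a level $\varepsilon>0$, a step size $\eta>0$ and an integer $T\ge1$. Let $\mathrm{Proj}$ be the projection onto the ball of radius $\varepsilon$ around $y$. PGD starts at $y^{(0)}=y$ and sets

$$y^{(t)}=\mathrm{Proj}\big(y^{(t-1)}+\eta\theta_t\big),\qquad \theta_t=\operatorname{dir}\Big(Dh(y^{(t-1)})^T\big(h(y^{(t-1)})-x\big)\Big).$$

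FGSM is the case $T=1$, $\eta=\varepsilon$. The clean, attacked and worst-case errors are

$$\mathcal L_0(h)=\mathbb E\|h(y)-x\|^2,\qquad \mathcal L_T(h)=\mathbb E\|h(y^{(T)})-x\|^2,\qquad \mathcal L_{\max}(h)=\mathbb E\max_{\|\delta\|\le\varepsilon}\|h(y+\delta)-x\|^2 .$$

**Definition 2 (Sensing by directions).** A strategy receives side information $u$ and plays $T$ rounds. In round $t$ it chooses an affine map $Q_t:\mathbb R^d\to\mathbb R^m$ and receives the answer $\operatorname{dir}Q_t(w)$. It then outputs an estimate $\hat w$. All choices are Borel functions of $u$ and the earlier answers. We write $\Phi_T(w\mid u)$ for the infimum of $\mathbb E\|\hat w-w\|^2$ over all strategies.

**Assumptions.** **(a)** $A$ has rank $m\ge3$, and $n\ge2m$. **(b)** The pair $(x,e)$ has moments of all orders and the same law as $(-x,-e)$, and $y\ne0$ almost surely. Since ADMM-DAD is odd, symmetrizing a distribution changes none of its errors. **(c)** As in [1], its Jacobians are computed by the chain rule with $\mathcal S_\tau'(t)=\mathbf 1\{|t|>\tau\}$.

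The *Gaussian model* means that $x\sim\mathcal N(0,I_n)$ and $e$ is independent of $x$. There $w\sim\mathcal N(0,I_d)$ is independent of $(y,e)$, so every decoder has $\mathcal L_0\ge d$. Each additional linear measurement can lower this bound by exactly one. A reduction of the error below $d$ can therefore be read as a number of measurements.

## 4 Main results

Put $r_\varepsilon=\|A^+\|^2\,\mathbb E(\|e\|+\varepsilon)^2$. This bounds the error of the pseudo-inverse on the observed part of $x$.

**Theorem 3 (Best attacked error of ADMM-DAD).** *Let $\xi>0$.*

*(a) Every decoder satisfies $\mathcal L_T(h)\ge\Phi_T(w\mid y,e)$.*

*(b) For every $L\ge1$ and all sufficiently small $\lambda$, there are $N$ and $W\in\mathcal F_\beta$ with*
$$\mathcal L_T(h_W^L)\le\Phi_T(w\mid y)+r_\varepsilon+\xi .$$

*(c) For all sufficiently large $L$, part (b) holds with $W^TW=\beta I$.*

The two values of $\Phi_T$ coincide when $e=0$, and in the Gaussian model. In these cases we simply write $\Phi_T$.

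**Theorem 4 (Number of extra measurements).** *For every distribution, $\Phi_T(w\mid y)=0$ once $T(m-1)\ge d$. In the Gaussian model,*
$$(d-Tm)_+\le\Phi_T\le(d-T(m-1))_+,$$
*and*
$$\Phi_1=d-\gamma_m,\qquad\gamma_m=\frac{2\,\Gamma(\frac{m+1}2)^2}{\Gamma(\frac m2)^2}=m-\frac12+O\Big(\frac1m\Big).$$
*In that model and for $T=1$, the networks of Theorem 3 can be chosen to satisfy also $\mathcal L_0\le d+r_\varepsilon+\xi$.*

**Corollary 5 (Near-minimizers are not robust).** *In the Gaussian model, the infimum of $\mathcal L_{\max}$ over ADMM-DAD is at most $d+r_\varepsilon$. However, for every decoder $h$ and every $\xi>0$,*
$$\begin{aligned}\mathcal L_1(h)\le\Phi_1+\xi&\ \Longrightarrow\ \mathcal L_{\max}(h)\ge d+3\gamma_m-4\xi-4\sqrt{\gamma_m\xi},\\ \mathcal L_T(h)\le\xi&\ \Longrightarrow\ \mathcal L_{\max}(h)\ge(2\sqrt d-\sqrt\xi)_+^2 .\end{aligned}$$

**Significance of Theorems 3, 4 & Corollary 5.** The value $\Phi_T$ does not depend on $\varepsilon$, so the best attacked error can jump down as soon as $\varepsilon>0$. It is nonincreasing in $T$, so running more attack steps enlarges the leak. Moreover, a network can be nearly optimal in both the clean and the FGSM error, the two robustness metrics of [1], while its worst-case error exceeds the error $n$ of the zero decoder.

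We next quantify the role of $N$. Take the Gaussian model with $AA^T=I$ and $e=0$, attacked by FGSM, and define
$$\mathrm{Leak}_L(N,\varepsilon)=d-\inf\{\mathcal L_1(h_W^L):\ \lambda>0,\ W\in\mathcal F_\beta\text{ with }N\text{ rows}\}.$$

**Theorem 6 (The cost in overcompleteness).**

*(a) For every $L\ge1$ and $\xi\in(0,1)$ there is $C_0=C_0(L,\xi)$ such that $\mathrm{Leak}_L(N,\varepsilon)\ge(1-\xi)k$ for every integer $k$ with*
$$C_0(1+\varepsilon^2)\le k\le m,\qquad N\ge n+C_0k^{3/2}/\varepsilon .$$

*(b) If $\varepsilon^2\le N$, every one-layer ADMM-DAD decoder satisfies*
$$\mathbb E\min_{\|\delta\|\le\varepsilon}\|h_W^1(y+\delta)-x\|^2\ge d-1-36(N\varepsilon)^{2/3}.$$

*(c) There is an absolute constant $c>0$ such that, if $m\ge1/c$, $N\ge2n$ and $1/(cN)\le\varepsilon\le c\sqrt m$, then*
$$c\min\{m,(N\varepsilon)^{2/3}\}\le\mathrm{Leak}_1(N,\varepsilon)\le37\min\{m,(N\varepsilon)^{2/3}\}.$$

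**Why is Theorem 6 important?** Since $\|y\|\approx\sqrt m$, extracting almost $m$ measurements needs only $N/n=O(\|y\|/\varepsilon)$. Part (b) allows a perturbation that knows $x$ and is chosen to *help*. Until the leak saturates at $m$, FGSM is thus as useful to a one-layer network as the best possible helper, up to a constant factor.

**The path to proving Theorem 3.** Part (a) holds because each attack step is a query in the sense of Definition 2. For the converse, we first build a smooth decoder $h_\phi(y)=A^+y+V\phi(y)$ that plays a given strategy through the attack.

**Proposition 7 (Coding through the attack).** *For every $\xi>0$ there are an odd $\phi\in C_c^\infty(\mathbb R^m\setminus\{0\};\mathbb R^d)$ and an event $\mathcal E$ with the following properties. On $\mathcal E$, all iterates $y^{(t)}$ and directions $\theta_t$ of the attack on $h_\phi$ are nonzero. Moreover,*
$$\mathbb E\big[\|\phi(y^{(T)})-w\|^2;\mathcal E\big]+\mathbb E\big[(\|\phi\|_\infty+\|w\|)^2;\mathcal E^c\big]\le\Phi_T(w\mid y)+\xi .$$

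**Why is Proposition 7 important?** It separates the attack from the unknown $y$. The Jacobian steers each step close to a fine lattice, and the offset from that lattice is the answer. The sign of the step depends on $x$, so two opposite steps must be steered at once. The Chinese remainder theorem makes this possible.

**Proposition 8 (Approximation with Jacobians).** *Let $\phi\in C_c^\infty(\mathbb R^m\setminus\{0\};\mathbb R^d)$ be odd, let $\mathcal K\subset\mathbb R^m\setminus\{0\}$ be compact, and let $\xi>0$. Consider the conditions*
$$\|h_W^L(y)-h_\phi(y)\|\le\xi(1+\|y\|)^p\ \text{ on }\mathbb R^m,\qquad\|Dh_W^L-Dh_\phi\|\le\xi\ \text{ on }\mathcal K.$$

*(i) For every $L\ge1$ and all small $\lambda$, they hold with $p=L+1$ for some $N$ and $W\in\mathcal F_\beta$.*

*(ii) For every large $L$ and all small $\lambda$, they hold with $p=1$ for some $W$ with $W^TW=\beta I$.*

**Why is Proposition 8 important?** The attack depends on the Jacobian, so approximating values alone would not suffice. The proposition shows that weight sharing and the underlying convex model do not prevent the leak. All proofs are in Appendix C.

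## 5 A worked example

We report no experiments. Instead, we evaluate the theorems in the Gaussian model with $AA^T=I$ and parameters taken from [1]: $n=1024$, $m=256$, noise of standard deviation $10^{-2}$, and $\varepsilon=0.01$. Then $r_\varepsilon\le0.0289$, and no decoder has clean error below $768$.

**Table 2.** "Optimal" means within $10^{-3}$ of the infimum over $\lambda$, $N$ and $W$, at any fixed depth.

| Decoder | Attacked error | Worst-case error |
|---|---|---|
| Zero | $1024$ | $1024$ |
| Pseudo-inverse | $\le768.03$ | $\le768.03$ |
| ADMM-DAD optimal for FGSM | between $512.49$ and $512.53$ | $\ge1523$ |
| ADMM-DAD optimal for PGD, $T\ge4$ | $\le0.03$ | $\ge3052$ |

These statements concern global near-minimizers. We do not claim that the networks trained in [1] leak, and the attacked errors tabulated there are never below the clean ones.

## 6 Conclusion and future work

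For an overcomplete DUN, minimizing the FGSM or PGD error amounts to designing an adaptive sensing scheme. In the Gaussian model this objective is incompatible with robustness, even with unlimited training data.

Our constructions need small $\lambda$ and fine scales, and it remains open whether gradient training finds them. The converse in Theorem 6 covers only one layer, so deeper networks might leak with fewer rows. A random offset added before a one-step attack, as in [13], can be absorbed into $e$ and leaves the Gaussian value $\Phi_1$ unchanged. We have not treated PGD that starts at a random point and projects around the original $y$.

## Appendix A: A two-variable form of ADMM-DAD

Put $S=W^TW$, $x^0=0$ and $v^{-1}=0$. For any sequence, write $\bar v^k=2v^k-v^{k-1}$. Eliminating $z^k=Wx^k+v^{k-1}-v^k$ gives

$$(A^TA+\rho S)x^{k+1}=A^Ty+\rho Sx^k-\rho W^T\bar v^k,\qquad v^k=\operatorname{clip}_\tau(v^{k-1}+Wx^k).\tag{1}$$

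A row is *saturated* at step $k$ if its argument of $\operatorname{clip}_\tau$ exceeds $\tau$ in modulus. The corresponding row of $Dv^k$ is then zero. Otherwise it equals that row of $Dv^{k-1}+WDx^k$. We also use

$$\operatorname{clip}\big(\operatorname{clip}((k-1)s)+s\big)=\operatorname{clip}(ks),\qquad k\ge1.\tag{2}$$

## Appendix B: Auxiliary theorems

We use two published facts.

- **(F1)** A 1-Lipschitz function $f$ of a standard Gaussian vector has variance at most 1, and $\Pr(f\le\mathbb Ef-t)\le\mathrm e^{-t^2/2}$ for $t\ge0$ [22].
- **(F2)** A density proportional to $\mathrm e^{-U}$ on an interval, with $U''\ge1$, has variance at most 1 [23].

**Lemma B.1.** *Let $g\sim\mathcal N(0,I_m)$, $m\ge3$ and $c\in\mathbb R^m$. The least mean squared error in estimating $g$ from $\operatorname{dir}(g-c)$ is at least $m-\gamma_m$, with equality for $c=0$. Also, $m-\gamma_m\le1$.*

*Proof.* Write $g=c+r\theta$ with $\|\theta\|=1$, and put $b=-\langle c,\theta\rangle$. Let
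$$Z(b)=\int_0^\infty r^{m-1}\mathrm e^{-r^2/2+br}\,dr .$$
The density of $\theta$ is proportional to $Z(b)$. Given $\theta$, the radius has mean $\mu=Z'/Z$ and variance $v=\mu'$. By (F2), $0<v\le1$. Since $\gamma_m=(\mathbb E\|g\|)^2$, we have $v(0)=m-\gamma_m$. We must show that $\mathbb Ev(b)\ge v(0)$.

Integration by parts gives $v+\mu^2=m+b\mu$. Differentiating twice yields $v''=2v(1-v)+(b-2\mu)v'$. Set
$$\Psi=(Zv')'/Z=2v(1-v)-(\mu-b)v'.$$
These identities give
$$\big(v'Z^2\mathrm e^{-b^2/2}\big)'=2v(1-v)Z^2\mathrm e^{-b^2/2},\qquad\big(\Psi Z\mathrm e^{-b^2/2}\big)'=(m+3-6v)\,v'Z\mathrm e^{-b^2/2}.$$
As $b\to-\infty$, $Z$ and $\mu$ stay bounded while $v'$ and $\Psi$ grow at most polynomially. Both differentiated expressions therefore tend to zero. The first identity then gives $v'\ge0$, and the second gives $\Psi\ge0$.

Thus $Z$ and $Zv'$ are nondecreasing, and for $b\ge0$,
$$Z(b)\big(v(b)-v(0)\big)\ge\int_0^bZv'\ge\int_{-b}^0Zv'\ge Z(-b)\big(v(0)-v(-b)\big).$$
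Pairing $\theta$ with $-\theta$ completes the proof. ∎

**Lemma B.2.** *Let $\mathcal C$ range over the closed chambers of an arrangement of $q$ affine hyperplanes, and let $y$ be standard Gaussian. For $s>0$,*
$$\mathbb E\sum_{\mathcal C}\exp\Big(-\frac{\operatorname{dist}(y,\mathcal C)^2}{2s^2}\Big)\le(1+s)^q .$$

*Proof.* We induct on $q$, in all dimensions at once. The sum is 1 if there are no hyperplanes.

Suppose a new hyperplane $H$ cuts $\mathcal C$ in two. One half contains the point of $\mathcal C$ nearest to $y$. By convexity, the nearest point of the other half lies in $H$. The sum therefore increases by the term corresponding to $\mathcal C\cap H$.

The sets $\mathcal C\cap H$ are the chambers of at most $q-1$ hyperplanes in $H$. If $y_H$ is the projection of $y$ onto $H$, then
$$\operatorname{dist}(y,\mathcal C\cap H)^2=\operatorname{dist}(y,H)^2+\operatorname{dist}(y_H,\mathcal C\cap H)^2 .$$
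The point $y_H$ is standard Gaussian in $H$ and independent of $\operatorname{dist}(y,H)$. Also $\mathbb E\exp(-\operatorname{dist}(y,H)^2/2s^2)\le s$. So the expected increase is at most $s(1+s)^{q-1}$. ∎

**Lemma B.3.** *Let $g$ and $w$ be independent standard Gaussian vectors. For any matrix $B$, vector $c$ and $a\ge0$, the variable*
$$X=\max_{\|\delta\|\le a}\big(\|w\|^2-\|B(g+\delta)+c-w\|^2\big)$$
*satisfies $\mathbb E\,\mathrm e^{X/4}\le\mathrm e^{a^2/2}$.*

*Proof.* We have $\min_\delta(\|r+B\delta\|^2+2\|\delta\|^2)=r^T(I+BB^T/2)^{-1}r$. In singular coordinates of $B$, this gives $X\le2a^2+\sum_iY_i$, with independent terms of the form
$$Y=w_1^2-\frac{(bg_1+c_1-w_1)^2}{1+b^2/2}.$$
Integrating over $g_1$,
$$\mathbb E\,\mathrm e^{Y/4}=\sqrt{\frac{2+b^2}{2+2b^2}}\ \mathbb E\exp\Big(\frac{w_1^2}4-\frac{(w_1-c_1)^2}{4(1+b^2)}\Big).$$
The right side is largest at $c_1=0$, where it equals 1. ∎

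## Appendix C: Proofs of main results

### C.1 Proof of Proposition 7

Choose orthonormal coordinates in $\mathbb R^m$ in which $y_1\ne0$ almost surely. By symmetry, conditioning on $y_1>0$ leaves $\Phi_T(w\mid y)$ unchanged. We condition on this event, construct $\phi$ with support in $\{z_1>0\}$, and extend it oddly. Write $z=(z',z_m)\in\mathbb R^{m-1}\times\mathbb R$.

#### C.1.1 Reduction to finite strategies

A *finite strategy* is a finite forest of depth $T$ with the following data.

- The roots, at depth 0, are the cells of a partition of $\mathbb R^m$. Play starts at the cell containing $y$.
- An internal node $\nu$ asks $q=B_\nu(c_\nu-w)\in\mathbb R^m$. The next node is determined by $\varsigma=\operatorname{sign}q_m$ and by the cell of $\zeta=q'/q_m$ in a finite partition of $\mathbb R^{m-1}$.
- A leaf $\nu$ outputs $c_\nu$.

We require that, almost surely, every $q_m$ is nonzero and $y$ and every $\zeta$ are interior to their cells. We call a sample with these properties *regular*.

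We claim that finite strategies approach $\Phi_T(w\mid y)$. Take a nearly optimal strategy and truncate its estimate to a large ball. The modifications below keep the estimate in that ball, so changes on events of small probability cost arbitrarily little.

Choose a unit vector $v$ that has probability zero as an answer, and record every zero answer as $v$. This loses no information. By the theorems of Lusin and Tietze, we may then make all choices continuous in $y$ and the recorded answers.

For $t=T,T-1,\dots,1$ in turn, replace $Q_t$ by $Q_t+\epsilon_tv$ with $\epsilon_t>0$ small. For all but countably many $\epsilon_t$, this query is almost surely nonzero. As $\epsilon_t\to0$, its answer converges to the recorded one. Wherever the later queries were nonzero, they eventually remain so and the estimate converges. We obtain a continuous strategy whose queries are all nonzero outside an event of small probability.

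Finally, round $y$ and the answers to finite sets. For $y$, use a fine grid in a large cube and one outer cell. For an answer, keep $\varsigma$ and use a fine grid for $\operatorname{dir}(\zeta,1)$. Proceeding from the roots, replace each query by a nearby generic affine map, and shift each grid generically. Almost every sample is then regular. Since $d\ge m$, a generic query is onto and so has the form $B(c-w)$. By continuity, the estimate converges as the rounding becomes finer, wherever all queries were nonzero. This proves the claim.

Fix a finite strategy with error below $\Phi_T(w\mid y)+\xi/2$.

#### C.1.2 The code

Each attack step will be close to $(0,\pm\eta)$. To track the projection, set $s_\nu=0$ at roots, and give a child of $\nu$ with sign $\varsigma$ the value $\operatorname{clip}_\varepsilon(s_\nu+\varsigma\eta)$. Define the effective step sizes
$$\eta_\nu^\varsigma=\frac{\eta\varepsilon}{\max\{\varepsilon,|s_\nu+\varsigma\eta|\}}.$$

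Let $K$ be a large integer, and put
$$K_+=K,\qquad K_-=K+1,\qquad \iota_t=K^{-4-2(T-t)},\qquad\Gamma=1/\iota_1 .$$
For each internal node, draw independent uniform shifts $b_\nu^\pm\in[0,K_\pm)^{m-1}$ and $\vartheta_\nu\in[0,1)^m$.

Let $\nu$ have depth $t-1$, and write $\iota=\iota_t$. For each sign, define a lattice and a *zone*:
$$\Lambda_\nu^\varsigma=\eta_\nu^\varsigma\iota\,(b_\nu^\varsigma+K_\varsigma\mathbb Z^{m-1}),\qquad Z_\nu^\varsigma=\{z:\operatorname{dist}_\infty(z',\Lambda_\nu^\varsigma)\le K^{2/3}\eta_\nu^\varsigma\iota\}.$$
A fixed point lies in a given zone with probability $O(K^{-1/3})$.

By the Chinese remainder theorem, there is a unique $k_\nu(z)\in\{0,\dots,K(K+1)-1\}^{m-1}$ with
$$\big\lfloor z'/(\eta_\nu^\varsigma\iota)-b_\nu^\varsigma\big\rfloor+\varsigma k_\nu(z)\equiv0\pmod{K_\varsigma}\qquad\text{for both signs }\varsigma .$$
For fixed $z$, the vector $k_\nu(z)$ is uniformly distributed, and $k_\nu$ is almost surely constant near $z$. By construction,
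$$\operatorname{dist}\big(z'+\varsigma\eta_\nu^\varsigma\iota\,k_\nu(z),\ \Lambda_\nu^\varsigma\big)=O(\iota)\qquad\text{for both signs.}\tag{3}$$

Let $\operatorname{saw}$ be a smooth 1-periodic function bounded by 1, with derivative 1 outside a $1/K$ fraction of each period. It acts coordinatewise. Define
$$J_\nu(z)^T=\Gamma\begin{pmatrix}\iota K^{1/3}I&\iota k_\nu(z)\\0&1\end{pmatrix}B_\nu,\qquad\phi_\nu(z)=c_\nu+\Gamma^{-2}J_\nu(z)\operatorname{saw}(\Gamma^2z+\vartheta_\nu).$$
Then $\phi_\nu=c_\nu+O(1/\Gamma)$ everywhere. At a fixed point, $D\phi_\nu=J_\nu$ with probability $1-O(1/K)$. For a leaf, put $\phi_\nu=c_\nu$.

Each point $z$ is *read* as a node $\nu(z)$, as follows. If $z$ is in no zone, $\nu(z)$ is the root containing it. Otherwise, choose a zone $Z_\nu^\varsigma\ni z$ with $\nu$ of greatest depth, breaking ties in a fixed order. Let $\pi\in\Lambda_\nu^\varsigma$ be nearest to $z'$. Then $\nu(z)$ is the child of $\nu$ determined by $\varsigma$ and
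$$\hat\zeta=\frac{\varsigma(z'-\pi)}{\eta_\nu^\varsigma\iota K^{1/3}}.$$
Set $\phi(z)=\phi_{\nu(z)}(z)$. This function is bounded uniformly in $K$.

#### C.1.3 The attack follows the strategy

Fix a regular sample, with path $\nu_0,\dots,\nu_T$. Implied constants may depend on the sample, but not on $K$ or the shifts.

First run the attack using $\phi_{\nu_{t-1}}$ in step $t$. Then $y^{(t)}$ depends only on the shifts of $\nu_0,\dots,\nu_{t-1}$. Hence, with probability $1-O(1/K)$, we have $D\phi_\nu=J_\nu$ at every step. We work on this event.

Write $\nu=\nu_{t-1}$, $\iota=\iota_t$ and $k=k_\nu(y^{(t-1)})$. Assume inductively that
$$y^{(t-1)}-y=(0,s_\nu)+O(\iota),$$
which holds for $t=1$. At $z=y^{(t-1)}$, half the gradient of the loss is
$$(AA^T)^{-1}(z-Ax)+J_\nu^T(\phi_\nu(z)-w)=\Gamma q_m\big(\iota(k+K^{1/3}\zeta),\,1\big)+O(1).$$
Since $\|k\|=O(K^2)$, $K^4\iota^2\le\iota$ and $1/\Gamma\le\iota$, it follows that
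$$\theta_t=\varsigma\big(\iota(k+K^{1/3}\zeta),\,1\big)+O(\iota).$$

The projection is 1-Lipschitz. It multiplies the displacement $\big(\varsigma\eta\iota(k+K^{1/3}\zeta),\,s_\nu+\varsigma\eta\big)$ by $\eta_\nu^\varsigma/\eta+O(K^2\iota)$. Therefore
$$(y^{(t)})'=z'+\varsigma\eta_\nu^\varsigma\iota\,(k+K^{1/3}\zeta)+O(\iota),\qquad y^{(t)}-y=(0,s_{\nu_t})+O(K^2\iota).\tag{4}$$
As $K^2\iota_t=\iota_{t+1}$, the induction continues.

By (3) and (4), for large $K$ the point $y^{(t)}$ is interior to $Z_\nu^\varsigma$, and $\hat\zeta=\zeta+O(K^{-1/3})$ is interior to the correct cell. It remains to exclude competing zones.

- Zones of shallower nodes have lower priority.
- Zones of other nodes of depth at least $t-1$ are independent of $y^{(t)}$. They contain it with probability $O(K^{-1/3})$.
- Suppose $y^{(t)}\in Z_\nu^{-\varsigma}$. By (4), and (3) for the opposite sign, $(\eta_\nu^++\eta_\nu^-)k_1$ is within $O(K^{2/3})$ of $\eta_\nu^{-\varsigma}K_{-\varsigma}\mathbb Z$. This allows $O(K^{5/3})$ of the $K(K+1)$ equally likely values of $k_1$.

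Likewise, $y^{(0)}$ is in no zone with probability $1-O(K^{-1/3})$. So, with probability tending to 1, $\phi$ equals $\phi_{\nu_t}$ and is smooth near $y^{(t)}$ for every $t$. In that case the attack on $h_\phi$ has exactly these iterates. They stay in $\{z_1>0\}$ by (4), and $\phi(y^{(T)})=c_{\nu_T}$.

By dominated convergence and Fubini's theorem, some fixed $K$ and fixed shifts make this happen outside a set of samples of arbitrarily small probability. Let $\mathcal U\subset\{z_1>0\}$ be the open set on which $\phi$ is locally smooth. Multiply $\phi$ by a cutoff in $C_c^\infty(\mathcal U;[0,1])$ that equals 1 on a large compact subset. This increases the failure probability arbitrarily little. Since the bound on $\|\phi\|_\infty$ depends only on the finite strategy, the proposition follows. ∎

### C.2 Proof of Proposition 8

Put $\kappa=1$ in case (i) and $\kappa=1/L$ in case (ii). The network will compute, in its null-space coordinates,
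$$\mathcal TF(y)=\kappa F(L\kappa y)+\kappa\sum_{k=1}^LF(k\kappa y)$$
for a shallow network $F$ of our choice.

#### C.2.1 Choosing $F$

We first find an odd $F_0\in C_c^\infty$ such that $\mathcal TF_0$ approximates $\phi$ in the required sense.

In case (i), the equation $\mathcal TF=\phi$ reads $2F(z)=\phi(z/L)-\sum_{k<L}F(kz/L)$. Starting from $F=0$ near the origin, it defines a smooth odd $F$ on successively larger balls. Since $\sum_{k<L}(k/L)^L<1$, induction gives $F(z)=O(\|z\|^L)$. Multiplying by a distant radial cutoff gives $F_0$.

In case (ii), take $F_0(z)=\phi(z)+D\phi(z)z$. Then $\int_0^1F_0(ty)\,dt=\phi(y)$. By Riemann summation, $\mathcal TF_0-\phi$ and its Jacobian are $O((1+\|y\|)/L)$.

Now write $F_0(z)=\int\sin\langle u,z\rangle f(u)\,du$ with $f$ a Schwartz function, and approximate the integral by a finite sum. Replace $\sin$ by its piecewise linear interpolant on a fine symmetric grid, held constant outside a large interval. This interpolant is a linear combination of functions $\operatorname{clip}(t/b)$. We obtain
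$$F(z)=C\operatorname{clip}(Gz),$$
bounded independently of the accuracy and arbitrarily close to $F_0$ on any given ball.

For small $\varrho>0$, call a diagonal 0/1 matrix $\Pi$ *admissible at $z$* if $\Pi_{jj}=1$ whenever $|(Gz)_j|<1-\varrho$ and $\Pi_{jj}=0$ whenever $|(Gz)_j|>1+\varrho$. Near a kink of an interpolant, such a matrix selects one of the two adjacent slopes. Hence, on the given ball, $C\Pi G$ is as close to $DF_0(z)$ as we wish, for every admissible $\Pi$. Fix $C$, $G$ and $\varrho$. In case (ii) they do not depend on $L$.

#### C.2.2 The sparsifier

Let
$$U=\kappa(GA-\omega C^TV^T),\qquad S=\alpha A^+A+\mu\omega VV^T,$$
with the following parameters.

- In case (i), $\omega\to0$, $\alpha=\omega$ and $\mu\in[\omega^2,2\omega^2]$.
- In case (ii), $L\to\infty$, $\mu\in[\sqrt L,2\sqrt L]$, $\omega=\beta/\mu$ and $\alpha=\beta$. Here $S=\beta I$.

The symbol $o(1)$ refers to these limits. In both cases $\omega$ and $\mu\kappa$ are $o(1)$ and $\kappa L$ is constant. Eventually $\mu U^TU\preceq S/2$ and $S\preceq\beta I$. For every small $\tau$ we can take $\mu=M\tau^2$ with $M$ an integer.

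Let $W$ consist of $M$ copies of $\tau U$ and the block $P=\Omega(S-\mu U^TU)^{1/2}$. Here $\Omega\in\mathbb R^{N'\times n}$ has orthonormal columns and short rows, any $n$ of which are independent. A Haar random matrix with $N'$ large has these properties with high probability. Then $W^TW=S$.

Let $\tau a^k$ be the part of $v^k$ on each copy of $\tau U$, and let $v_P^k$ be its part on $P$. Put $u^k=Ax^k$, $w^k=V^Tx^k$ and $H=\rho\alpha(AA^T+\rho\alpha I)^{-1}$. Equation (1) becomes
$$\begin{aligned}u^{k+1}-y&=H(u^k-y)-\rho\mu\kappa(I-H)G^T\bar a^k+E_1^k,\\ w^{k+1}&=w^k+\kappa C\bar a^k+E_2^k,\\ a^k&=\operatorname{clip}(a^{k-1}+Ux^k).\end{aligned}\tag{5}$$
The terms $E_i^k$ are linear in $\bar v_P^k$, with coefficients bounded independently of $\Omega$ and $\tau$. The norm $\|H\|$ stays bounded away from 1, and both $\kappa\sum_{k\ge1}\|H\|^k$ and $\|H\|^{L+1}$ are $o(1)$. We choose $\omega$ or $L$ first, then $\Omega$, and then any sufficiently small $\tau$.

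#### C.2.3 Values

Since $\|v_P^k\|\le\tau\sqrt{N'}$, we can make $E_i^k=o(1/L)$ uniformly in $y$. As $a^k$ is bounded, (5) gives, uniformly in $y$ and $k$,
$$u^k=(I-H^k)y+o(1),\qquad w^k=O(1),\qquad Ux^k=\kappa\big(G(I-H^k)y+o(1)\big).\tag{6}$$
By (2) and the Lipschitz property of $\operatorname{clip}$, we get $a^k=\operatorname{clip}(k\kappa Gy)+o(1)(1+\|y\|)$. Summing the second line of (5),
$$h_W^L(y)=A^+y+V\mathcal TF(y)+o(1)(1+\|y\|).$$

#### C.2.4 Jacobians

Let $y\in\mathcal K$, and put $X=\max_k\|Da^k\|$ and $X'=\max_k\|Dx^k\|$. By (6), $x^k$ is bounded away from zero for $k\ge1$. An unsaturated row $P_i$ has $|P_ix^k|\le2\tau$. For small $\tau$, fewer than $n$ rows can satisfy this, because any $n$ rows of $\Omega$ are independent. Thus
$$\|Dv_P^k\|\le\sqrt{n\beta}\,L\,X'\max_i\|\Omega_i\|,$$
and the choice of $\Omega$ makes $DE_i^k=o(X'/L)$.

Differentiating (5) gives $X'=O(1+X)$ and $UDx^k=\kappa\big(G(I-H^k)+o(1+X)\big)$. Since $X\le\sum_{k\le L}\|UDx^k\|$, we conclude that $X=O(1)$. In particular, $Du^{L+1}=I+o(1)$.

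Consider row $j$ of $U$, and let $s=(Gy)_j$. Up to its first saturation, its argument of $\operatorname{clip}$ is $k\kappa s+o(1)$, with derivative $k\kappa G_j+o(1)$. If it first saturates at step $k_0$, then $k_0\kappa|s|\ge1-o(1)$. So $|s|$ is bounded below and $\|H\|^{k_0}=o(1)$. By (6), all later increments have the sign of $s$, and the row stays saturated.

Hence $Da^k=k\kappa\Pi^kG+o(1)$, with $\Pi^k$ admissible at $k\kappa y$. It follows that
$$Dw^{L+1}=\kappa C\Big(Da^L+\sum_{k=1}^LDa^k\Big)+o(1)$$
is as close to $D(\mathcal TF_0)(y)$ as we wish, uniformly on $\mathcal K$. ∎

### C.3 Proof of Theorem 3

For (a), the point $z=y^{(t-1)}$ is determined by $y,\theta_1,\dots,\theta_{t-1}$. The direction $\theta_t$ answers the affine query
$$w\mapsto Dh(z)^T\big(h(z)-A^+(y-e)-Vw\big).$$
Thus $\hat w=V^Th(y^{(T)})$ is the output of a strategy with side information $(y,e)$. Moreover, $\|h(y^{(T)})-x\|\ge\|\hat w-w\|$.

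For (b) and (c), take $\phi$ and $\mathcal E$ from Proposition 7 with tolerance $\xi/2$. Let $h_j$ be any sequence of approximants as in Proposition 8, with tolerances tending to zero and compact sets exhausting $\mathbb R^m\setminus\{0\}$.

On $\mathcal E$, the attack iterates for $h_j$ converge to those for $h_\phi$. This follows by induction on $t$, since $\operatorname{dir}$ is continuous away from zero. For every sample, $h_j\to h_\phi$ uniformly on the attack ball, where
$$\|h_\phi(z)-x\|^2\le\|A^+\|^2(\|e\|+\varepsilon)^2+\|\phi(z)-w\|^2 .$$
The losses are dominated by a fixed polynomial in $\|x\|+\|y\|$. The reverse Fatou lemma gives
$$\limsup_j\mathcal L_T(h_j)\le r_\varepsilon+\Phi_T(w\mid y)+\xi/2 .$$
So every sufficiently accurate approximant satisfies the required bound. ∎

### C.4 Proof of Theorem 4

The query $w\mapsto(w_I,1)$ with $|I|=m-1$ reveals the coordinates $w_I$. This proves the first claim and the Gaussian upper bound.

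For the lower bound, reveal $Q_t(w)$ itself in each round. By induction, the conditional law of $w$ after $t$ rounds is standard Gaussian on an affine subspace of dimension at least $d-tm$.

Now let $T=1$. A query of rank less than $m$ leaves error at least $d-m+1\ge d-\gamma_m$. A query of rank $m$ is equivalent to observing $\operatorname{dir}(g-c)$, where $g$ is the projection of $w$ onto the row space. By Lemma B.1 it leaves error at least $d-\gamma_m$, with equality for $c=0$.

For the last claim, use in Appendix C.1 a single root with $c_\nu=0$, $B_\nu=[I_m\,|\,0]$ and a fine partition of the answers. Then $\phi(y)=O(1/\Gamma)$ on $\mathcal E$, and the argument of Appendix C.3 also bounds the clean error. ∎

### C.5 Proof of Corollary 5

The first claim follows from Proposition 8 with $\phi=0$.

Let $\hat w=V^Th(y^{(T)})$. Replacing $w$ by $-w$ preserves $(y,e)$ and the joint law. The perturbation computed for this reflected signal is admissible for the original one. Therefore
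$$\mathcal L_{\max}(h)\ge\mathbb E\|\hat w+w\|^2 .$$
The second implication now follows from the triangle inequality in $L^2$.

For the first, let $\bar w=\mathbb E[w\mid y,e,\theta_1]$. Theorem 4 gives $\mathbb E\|\bar w\|^2\le\gamma_m$, while
$$\mathbb E\|\hat w-w\|^2=d-\mathbb E\|\bar w\|^2+\mathbb E\|\hat w-\bar w\|^2\le d-\gamma_m+\xi .$$
Hence $\mathbb E\|\bar w\|^2\ge\gamma_m-\xi$ and $\mathbb E\|\hat w-\bar w\|^2\le\xi$. By Cauchy–Schwarz,
$$\mathbb E\|\hat w+w\|^2=\mathbb E\|\hat w-w\|^2+4\,\mathbb E\langle\hat w,\bar w\rangle\ge d-\gamma_m+4\big(\gamma_m-\xi-\sqrt{\gamma_m\xi}\big).\qquad∎$$

### C.6 Proof of Theorem 6

Here $y$ and $w$ are independent standard Gaussian vectors.

#### C.6.1 A scalar code

Let $t$ be uniform modulo 1, and let $w_1\sim\mathcal N(0,1)$ be independent of it. We claim that there are a nonconstant, continuous, 1-periodic, piecewise linear $\varphi$ with $\varphi(0)=0$, and a number $\kappa_0>0$, such that
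$$\mathbb E\big(\varphi(t+\kappa_0g_0)-w_1\big)^2<\xi/4,\qquad g_0=\varphi'(t)(\varphi(t)-w_1).\tag{7}$$

Let $K$ be a large integer and $\Gamma$ a large number. Set $\varphi(t)=-Kt$ for $|t|\le K^{-3/4}$. On $(K^{-3/4},1-K^{-3/4})$, use a fine sawtooth such that, outside a set of measure $1/\Gamma$,
$$|\varphi(t)-K^2|\le1/\Gamma,\qquad|\varphi'(t)-\Gamma(K+1-t)|\le1 .$$
Join the pieces continuously, keeping $|\varphi|\le K^2+1$. Put $\kappa_0=1/(\Gamma K^2)$ and let $\Gamma\to\infty$.

On the first interval, the displacement $\kappa_0g_0$ tends to zero. On the second, outside the exceptional set,
$$t+\kappa_0g_0=K+1-(K+1-t)w_1/K^2+o(1).$$
If $|w_1|\le K^{1/4}/2$, the value of $\varphi$ at this point is $(K+1-t)w_1/K+o(1)$. So the upper limit of the error in (7) is at most
$$2K^{-3/4}(K^{1/2}+1)+K^{-2}+\mathbb E\big[(K^2+1+|w_1|)^2;\ |w_1|>K^{1/4}/2\big].$$
This tends to zero as $K\to\infty$, which proves the claim.

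#### C.6.2 A sparsifier with few rows

Let $f$ be odd, continuous and piecewise linear, zero near the origin and constant near $+\infty$, with $J$ positive breakpoints. We can write
$$(f(z_1),\dots,f(z_k),0,\dots,0)=C\operatorname{clip}(Gz),$$
where $G$ has $kJ+m$ rows. The last $m$ rows have zero output weights and make $G$ injective. Since $f$ vanishes near the origin, $CG=0$. Take
$$W=\tau\big[\,GA-\omega C^TV^T;\ (\omega I-\omega^2CC^T)^{1/2}V^T\,\big].$$
It has $kJ+n$ rows, and $S=\tau^2(A^TG^TGA+\omega VV^T)$. Thus $W\in\mathcal F_\beta$ for small $\tau$ and $\omega$.

Let $\tau a^j$ be the part of $v^j$ on the first block, and put $\Sigma^j=\sum_{i\le j}V^Tx^i$. By (1), $Ax^j=y+O(\tau^2)(1+\|y\|)$ for $j\ge1$. As long as the second block is unsaturated, (1) also gives
$$\Sigma^{j+1}=C\bar a^j+\omega CC^T(2\Sigma^j-\Sigma^{j-1}).$$
So $\Sigma^j=O(1)$ uniformly in $y$. The arguments of $\operatorname{clip}_\tau$ in the second block are $O(\tau\sqrt\omega)$, and that block never saturates.

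Let $\tau,\omega\to0$. By (2), $a^j\to\operatorname{clip}(jGy)$. The decoder converges locally uniformly, with a common linear growth bound, to
$$A^Ty+V(\psi(y_1),\dots,\psi(y_k),0,\dots,0),\qquad\psi(t)=2f(Lt)-3f((L-1)t)+f((L-2)_+t).\tag{8}$$
Off finitely many hyperplanes the saturation patterns stabilize, so the Jacobians converge too. As in Appendix C.3, it suffices to bound the FGSM error of (8), charging the worst-case loss wherever its gradient vanishes.

#### C.6.3 Proof of part (a)

Put $\bar g=(\mathbb Eg_0^2)^{1/2}$ and $\Delta=\varepsilon/(\kappa_0\bar g\sqrt k)$, and let $R'>R>1$. Define an odd function $\psi_0$ by $\psi_0(t)=\varphi(t/\Delta)$ on every period $[j\Delta,(j+1)\Delta]\subset[1/R,R]$, and $\psi_0(t)=0$ for all other $t>0$.

Solve the equation in (8) for $f$ with $\psi=\psi_0$, outward from the origin as in Appendix C.2.1. Since $3(1-1/L)^{2L}+(1-2/L)_+^{2L}<1$, induction gives
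$$|f(t)|+\Delta|f'(t)|=O_R(|t|^{2L}).$$
Now hold $f$ constant beyond $\pm LR'$. The resulting $\psi$ equals $\psi_0$ on $[-R',R']$. The quantity $|\psi|+\Delta|\psi'|$ is both $O_R(|t|^{2L})$ and $O_{R,R'}(1)$. On $[-LR',LR']$, the function $f$ is a combination of $O_{R,R'}(1)$ dilates of $\psi_0$. Hence $J=O_{R,R'}(1/\Delta)$.

For $i\le k$, let $g_i=\Delta\psi'(y_i)(\psi(y_i)-w_i)$. These variables are i.i.d., and the FGSM perturbation of (8) satisfies
$$\frac{\delta_i}\Delta=\kappa_0g_i\cdot\frac{\bar g\sqrt k}{\|g\|}.$$

Choose $R$ large, then $R'$ large, and then let $k\to\infty$ and $\Delta\to0$ in any manner. Given $1/R<|y_1|<R$, the phase $|y_1|/\Delta$ modulo 1 tends to uniform in total variation. Together with the polynomial bound beyond $R'$, this makes $\mathbb Eg_1^2$ as close to $\bar g^2$ as we wish. The fourth moments are $O_{R,R'}(1)$. By Chebyshev's inequality, $\bar g\sqrt k/\|g\|$ is then as close to 1 as we wish, with probability tending to 1. In particular, $\delta_1\to0$ in probability.

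We bound the limiting error of one coordinate. Since $\psi$ is bounded, events of vanishing probability contribute nothing, including $\{g=0\}$.

- On $1/R<|y_1|<R$, the contribution is less than $\xi/3$. This follows from (7), the oddness of $\psi$ and the Lipschitz continuity of $\varphi$.
- On the rest of $|y_1|<R'$, the output tends to zero, and this event has small probability for large $R$.
- On $|y_1|>R'$, the polynomial bound makes the contribution small for large $R'$.

Thus each of the first $k$ coordinates has error at most $\xi/2$ once $k$ is large and $\Delta$ is small. Both conditions hold if $k\ge C_0(1+\varepsilon^2)$ with $C_0$ large. The total error is then at most
$$\varepsilon^2+(d-k)+\xi k/2\le d-(1-\xi)k .$$
The number of rows is $n+kJ\le n+C_0k^{3/2}/\varepsilon$. Adding zero rows does not change the decoder. ∎

#### C.6.4 Proof of parts (b) and (c)

For $L=1$, the map $\phi=V^Th_W^1$ is continuous, and affine on each chamber $\mathcal C$ of an arrangement of at most $2N$ hyperplanes. Let
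$$X=\max_{\|\delta\|\le\varepsilon}\big(\|w\|^2-\|\phi(y+\delta)-w\|^2\big).$$
Define $X_{\mathcal C}$ in the same way for the affine extension of $\phi|_{\mathcal C}$. The left side of (b) is at least $d-\mathbb EX$.

Put $\sigma=(\varepsilon^2/N)^{1/3}\le1$ and $a=\varepsilon/\sigma$, so that $a^2=N\sigma=(N\varepsilon)^{2/3}$. Write $y=\tilde y+\sigma g$ with independent $\tilde y\sim\mathcal N(0,(1-\sigma^2)I)$ and $g\sim\mathcal N(0,I)$. With $D_{\mathcal C}=\operatorname{dist}(y,\mathcal C)/\sigma$, we have
$$\mathrm e^{X/8}\le\sum_{\mathcal C}\mathrm e^{X_{\mathcal C}/8}\,\mathbf 1\{D_{\mathcal C}\le a\}.$$

Condition on $\tilde y$. Lemma B.3 gives $\mathbb E[\mathrm e^{X_{\mathcal C}/4}\mid\tilde y]\le\mathrm e^{a^2/2}$. The variable $D_{\mathcal C}$ is 1-Lipschitz in $g$. If $\mu$ is its conditional mean, then (F1) and Jensen's inequality give
$$\Pr(D_{\mathcal C}\le a\mid\tilde y)\le\mathrm e^{-(\mu-a)_+^2/2}\le\mathrm e^{a^2/2-\mu^2/4},\qquad\mathrm e^{-\mu^2/8}\le\mathrm e^{1/8}\,\mathbb E[\mathrm e^{-D_{\mathcal C}^2/8}\mid\tilde y].$$
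Apply Cauchy–Schwarz to each chamber, average over $\tilde y$, and use Lemma B.2 with $s=2\sigma$:
$$\mathbb E\,\mathrm e^{X/8}\le\mathrm e^{a^2/2+1/8}\,\mathbb E\sum_{\mathcal C}\mathrm e^{-D_{\mathcal C}^2/8}\le\mathrm e^{a^2/2+1/8}(1+2\sigma)^{2N}.$$
Jensen's inequality yields $\mathbb EX\le1+4a^2+32N\sigma=1+36(N\varepsilon)^{2/3}$, which proves (b).

The upper bound in (c) follows from (b), Theorem 3(a) and Theorem 4. For the lower bound, apply (a) with $\xi=1/2$ and
$$k=\big\lfloor\min\{m,(N\varepsilon/2C_0)^{2/3}\}\big\rfloor .$$
The condition on $N$ holds because $N\ge2n$. The hypotheses give $m\ge\max\{1/c,\varepsilon^2/c^2\}$ and $(N\varepsilon)^{2/3}\ge\max\{c^{-2/3},c^{-4/3}\varepsilon^2\}$. Hence $k\ge C_0(1+\varepsilon^2)$ when $c$ is small enough. ∎
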